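\documentclass[number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\grad}{grad}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for a primal-dual optimization-by-continuation algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Loris and Rebegoldi proved that the primal-dual algorithm of Condat and V\~u still converges when its two penalty parameters change at every iteration, provided that their deviations from the limit values are summable. Their proof uses a variable metric. We give a short, self-contained proof under the same hypotheses, using one fixed norm. The whole effect of the changing parameters is collected in a single residual. One application of the monotonicity of the subdifferential then yields an eventually decreasing sequence, from which convergence follows. No theorem on fixed-point iterations or on recursive inequalities is needed.
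\end{abstract}

\begin{keyword}
primal-dual algorithm \sep continuation \sep proximal operator \sep Lyapunov function
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This note concerns the convex minimization problem
\begin{equation}\label{eq:problem}
\min_{u\in\R^d}\ f(u)+\lambda g(u)+\mu h(Au)
\end{equation}
in the setting of Loris and Rebegoldi \cite{LR}:
\begin{itemize}
\item $f:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient, $L\geq 0$;
\item $g:\R^d\to\R\cup\{+\infty\}$ and $h:\R^{d'}\to\R\cup\{+\infty\}$ are closed, proper and convex;
\item $A$ is a $d'\times d$ matrix, and $\lambda,\mu>0$;
\item the sum rule $\partial(\lambda g+\mu h\circ A)=\lambda\partial g+\mu A^T\partial h\circ A$ holds;
\item the minimum is attained.
\end{itemize}
(In \cite{LR}, the convexity of $f$ is stated in the abstract and the sum rule at the end of the introduction.)

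In inverse problems, good values of $\lambda$ and $\mu$ usually have to be found by trial. A continuation method explores many values in one run by changing them as the iteration proceeds. The method proposed in \cite{LR} takes positive sequences $\lambda_n\to\lambda$ and $\mu_n\to\mu$, step lengths $\alpha,\beta>0$, and computes
\begin{equation}\label{eq:algorithm}
\left\{
\begin{array}{lcl}
u_{n+1}&=&\prox_{\alpha\lambda_n g}\left(u_n-\alpha\grad f(u_n)-\alpha\mu_nA^Tv_n\right)\\[1mm]
v_{n+1}&=&\prox_{(\beta/\mu_n)h^\ast}\left(v_n+(\beta/\mu_n)A(2u_{n+1}-u_n)\right).
\end{array}
\right.
\end{equation}
With constant parameters this is the algorithm of Condat \cite{Condat} and V\~u \cite{Vu}. The main result of \cite{LR}, Theorem~3.5 there, states that $u_n$ converges to a minimizer of (\ref{eq:problem}) if $\beta\|A\|^2<1/\alpha-L/2$ and the deviations $|\lambda_n-\lambda|$ and $|\mu_n-\mu|$ are summable. The problem without the term $h(Au)$ had been treated by Fest et al.\ \cite{Fest}.

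Our contribution is a simpler proof of this theorem. The argument in \cite{LR}, which is the only one we know for the full statement, combines four proximal inequalities into an estimate in a norm that depends on $n$. It then compares these norms with their limit in both directions, solves an implicit quadratic recursion to obtain boundedness, and concludes with two summation arguments. We instead move $\lambda_n$ and $\mu_n$ out of the subdifferentials before estimating anything. Algorithm (\ref{eq:algorithm}) becomes the constant-parameter inclusion plus a residual that grows at most linearly with the iterates. It follows that the sequence
\begin{displaymath}
\left(1+\|x_n-\hat x\|_M^2\right)\exp\Big(C\sum_{k\geq n}\big(|\lambda_k-\lambda|+|\mu_k-\mu|\big)\Big)
\end{displaymath}
eventually decreases, where $x_n=(u_n,v_n)$, $\hat x$ is any primal-dual solution, $M$ is a fixed matrix and $C$ is a suitable constant. The variable metric, the norm comparisons, the recursion and the two summations are no longer needed.

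The individual tools are classical. The matrix form of a primal-dual step is due to He and Yuan \cite{HeYuan} and is used in \cite{Condat,Vu}. Rescaling an inclusion to change its parameter is the idea behind the resolvent identity \cite[Chapter~23]{BC}. Non-stationary iterations are treated as perturbed stationary ones by Lemaire \cite{Lemaire} and by Liang, Fadili and Peyr\'e \cite[Section~6]{LFP}. Absorbing summable growth factors in a weight is familiar from Robbins and Siegmund \cite{RS}, and our last step is the usual one for Fej\'er monotone sequences \cite[Chapter~5]{BC}. None of the convergence results in these works is invoked in the proof.

The proof is given in Section~\ref{sec:proof}. Section~\ref{sec:inexact} compares it with approaches based on inexact iterations.

We write $\|\cdot\|_2$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\|x\|_M^2=\langle x,Mx\rangle$. We use the following textbook facts about a closed proper convex function $\phi$ \cite{BC}. The point $p=\prox_\phi(a)$ is characterized by $a-p\in\partial\phi(p)$. The conjugate $\phi^\ast$ is closed, proper and convex, and $\partial\phi^\ast=(\partial\phi)^{-1}$. Finally, $\partial\phi$ has a closed graph and is monotone: $\langle\xi-\eta,x-y\rangle\geq0$ whenever $\xi\in\partial\phi(x)$ and $\eta\in\partial\phi(y)$.

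\section{Convergence of the continuation algorithm}\label{sec:proof}

We first put the optimality conditions in matrix form. For $x=(u,v)\in\R^{d+d'}$ let
\begin{displaymath}
G(x)=\lambda g(u)+\mu h^\ast(v),\qquad D(x)=(\grad f(u),0),
\end{displaymath}
and define a symmetric and a skew-symmetric matrix by
\begin{displaymath}
M=\begin{pmatrix}\alpha^{-1}\id&-\mu A^T\\-\mu A&\mu^2\beta^{-1}\id\end{pmatrix},
\qquad
S=\begin{pmatrix}0&\mu A^T\\-\mu A&0\end{pmatrix}.
\end{displaymath}
By the sum rule, $\hat u$ solves (\ref{eq:problem}) if and only if $-\grad f(\hat u)-\mu A^T\hat v\in\lambda\partial g(\hat u)$ for some $\hat v\in\partial h(A\hat u)$. The last relation means $A\hat u\in\partial h^\ast(\hat v)$. Hence the minimizers are exactly the first components of the solutions $\hat x=(\hat u,\hat v)$ of
\begin{equation}\label{eq:opt}
-S\hat x-D(\hat x)\in\partial G(\hat x).
\end{equation}

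We need two elementary inequalities, neither of which involves $\lambda_n$ or $\mu_n$. The first is known, and is derived in \cite{LR} from the cocoercivity of $\grad f$. A variant of the usual proof of cocoercivity \cite[Theorem~2.1.5]{Nesterov} gives it directly.

\begin{lemma}\label{lem:grad}
For all $a,b,z\in\R^d$,
\begin{displaymath}
\langle\grad f(b)-\grad f(a),z-b\rangle\leq\tfrac L4\|z-a\|_2^2.
\end{displaymath}
\end{lemma}
\begin{proof}
Let $w=(z-a)/2$. Convexity (on the left) and Taylor's formula with a Lipschitz gradient (on the right) give
\begin{align*}
f(b)+\langle\grad f(b),a+w-b\rangle&\leq f(a+w)\leq f(a)+\langle\grad f(a),w\rangle+\tfrac L2\|w\|_2^2,\\
f(a)+\langle\grad f(a),b-w-a\rangle&\leq f(b-w)\leq f(b)-\langle\grad f(b),w\rangle+\tfrac L2\|w\|_2^2.
\end{align*}
Their sum is $\langle\grad f(b)-\grad f(a),a+2w-b\rangle\leq L\|w\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:square}
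If $\alpha,\beta>0$ and $\beta\|A\|^2<1/\alpha-L/2$, there is $c>0$ such that
\begin{displaymath}
\|x\|_M^2-\tfrac L2\|u\|_2^2\geq2c\|x\|_2^2\qquad\text{for all }x=(u,v).
\end{displaymath}
\end{lemma}
\begin{proof}
The left-hand side is the quadratic form
\begin{displaymath}
\left[(1/\alpha-L/2)\|u\|_2^2-\beta\|Au\|_2^2\right]+\beta^{-1}\|\mu v-\beta Au\|_2^2,
\end{displaymath}
which is positive unless $u=0$ and $v=0$.
\end{proof}

\begin{theorem}[Loris and Rebegoldi]\label{thm:main}
Under the assumptions of Section~\ref{sec:intro}, let $\alpha,\beta>0$ satisfy $\beta\|A\|^2<1/\alpha-L/2$, and let $\lambda_n,\mu_n>0$ be such that
\begin{displaymath}
\epsilon_n=|\lambda_n-\lambda|+|\mu_n-\mu|
\end{displaymath}
is summable. Then, from any starting point, the iterates $x_n=(u_n,v_n)$ of (\ref{eq:algorithm}) converge to a solution of (\ref{eq:opt}). In particular, $u_n$ converges to a minimizer of (\ref{eq:problem}).
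\end{theorem}

\begin{proof}
1) \emph{The residual.} Put $\Delta_n=x_{n+1}-x_n$. Write the two lines of (\ref{eq:algorithm}) as subdifferential inclusions, and multiply them by $\lambda/(\alpha\lambda_n)$ and $\mu\mu_n/\beta$ respectively:
\begin{equation}\label{eq:rescaled}
\begin{pmatrix}
\dfrac{\lambda}{\lambda_n}\Big(\dfrac{u_n-u_{n+1}}{\alpha}-\grad f(u_n)\Big)-\dfrac{\lambda\mu_n}{\lambda_n}A^Tv_n\\[4mm]
\mu\mu_n\dfrac{v_n-v_{n+1}}{\beta}+\mu A(2u_{n+1}-u_n)
\end{pmatrix}
\in\partial G(x_{n+1}).
\end{equation}
If the scalars $\lambda/\lambda_n$, $\lambda\mu_n/\lambda_n$, $\mu\mu_n$ are replaced by their limits $1$, $\mu$, $\mu^2$, the left-hand side becomes $-M\Delta_n-Sx_{n+1}-D(x_n)$. Each scalar changes by $O(\epsilon_n)$, because $\inf_n\lambda_n>0$. Each multiplies a vector of norm $O(1+\|x_n\|_2+\|\Delta_n\|_2)$, because $\grad f$ is Lipschitz. Thus there are vectors $r_n$ and a constant $K$, independent of $n$, with
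\begin{gather}
r_n-M\Delta_n-Sx_{n+1}-D(x_n)\in\partial G(x_{n+1}),\label{eq:step}\\
\|r_n\|_2\leq K\epsilon_n\left(1+\|x_n\|_2+\|\Delta_n\|_2\right).\label{eq:residual}
\end{gather}

2) \emph{A decreasing sequence.} Let $\hat x$ be any solution of (\ref{eq:opt}), and put $W_n=1+\|x_n-\hat x\|_M^2$. Apply the monotonicity of $\partial G$ to (\ref{eq:step}) and (\ref{eq:opt}). The term in $S$ vanishes by skew-symmetry, which leaves
\begin{displaymath}
2\langle M\Delta_n,x_{n+1}-\hat x\rangle\leq2\langle\grad f(\hat u)-\grad f(u_n),u_{n+1}-\hat u\rangle+2\langle r_n,x_{n+1}-\hat x\rangle.
\end{displaymath}
The left-hand side equals $W_{n+1}-W_n+\|\Delta_n\|_M^2$. By Lemma~\ref{lem:grad}, the first term on the right is at most $\frac L2\|u_{n+1}-u_n\|_2^2$. Lemma~\ref{lem:square} and (\ref{eq:residual}) therefore give
\begin{displaymath}
W_{n+1}-W_n+2c\|\Delta_n\|_2^2\leq2\|r_n\|_2\,\|x_{n+1}-\hat x\|_2\leq C\epsilon_n\left(W_n+\|\Delta_n\|_2^2\right).
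\end{displaymath}
Here one can take $C=4K\kappa^2$ with $\kappa=1+\|\hat x\|_2+(2c)^{-1/2}$, since both $1+\|x_n\|_2+\|\Delta_n\|_2$ and $\|x_{n+1}-\hat x\|_2$ are at most $\kappa(\sqrt{W_n}+\|\Delta_n\|_2)$.

For large $n$ we have $C\epsilon_n\leq c$, and so $W_{n+1}+c\|\Delta_n\|_2^2\leq e^{C\epsilon_n}W_n$. The positive numbers $V_n=W_n\exp(C\sum_{k\geq n}\epsilon_k)$ then satisfy
\begin{equation}\label{eq:lyapunov}
V_{n+1}+c\|\Delta_n\|_2^2\leq V_n\qquad\text{for all large }n.
\end{equation}

3) \emph{The limit.} By (\ref{eq:lyapunov}), $V_n$ converges and $\Delta_n\to0$. The exponential weight tends to $1$, so $\|x_n-\hat x\|_M$ converges for every solution $\hat x$ of (\ref{eq:opt}). As a solution exists, $(x_n)$ is bounded, and $r_n\to0$ by (\ref{eq:residual}). Take a subsequence $x_{n_j}\to x^\dagger$. Since $\partial G$ has a closed graph, passing to the limit in (\ref{eq:step}) along $n_j$ shows that $x^\dagger$ solves (\ref{eq:opt}). Hence $\|x_n-x^\dagger\|_M$ converges, and the subsequence shows that its limit is $0$.
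\end{proof}

The variants mentioned in \cite{LR} are covered as follows.
\begin{itemize}
\item Taking $A=0$ and $h=0$ gives the convergence of proximal-gradient continuation for $\alpha L<2$, which is \cite[Theorem~1]{Fest}.
\item Taking $f=0$ and $L=0$ gives the convergence of the continuation version of the Chambolle--Pock algorithm \cite{CP} for $\alpha\beta\|A\|^2<1$.
\item If the dual variable is updated first, then $A^Tv_n$ becomes $A^T(2v_{n+1}-v_n)$ and $A(2u_{n+1}-u_n)$ becomes $Au_n$, both in (\ref{eq:algorithm}) and in (\ref{eq:rescaled}). Relations (\ref{eq:step}) and (\ref{eq:residual}) hold with the signs of the off-diagonal blocks of $M$ reversed. The last square in Lemma~\ref{lem:square} becomes $\|\mu v+\beta Au\|_2^2$, and parts 2) and 3) are unchanged.
\end{itemize}

\section{Relation to inexact iterations}\label{sec:inexact}

With $r_n=(r_n',r_n'')$, inclusion (\ref{eq:step}) is equivalent to
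\begin{displaymath}
\left\{
\begin{array}{lcl}
u_{n+1}&=&\prox_{\alpha\lambda g}\left(u_n-\alpha\grad f(u_n)-\alpha\mu A^Tv_n+\alpha r_n'\right)\\[1mm]
v_{n+1}&=&\prox_{(\beta/\mu)h^\ast}\left(v_n+(\beta/\mu)A(2u_{n+1}-u_n)+(\beta/\mu^2)r_n''\right).
\end{array}
\right.
\end{displaymath}
So (\ref{eq:algorithm}) is the constant-parameter algorithm with errors in the arguments of the proximal operators. A different inexact interpretation, through $\epsilon$-subdifferentials, is given in \cite[Section~4]{LR}. It assumes that $g$ and $h^\ast$ are continuous on their domains and that the domain of $h^\ast$ is compact. The form above needs no such assumptions.

This suggests another route to Theorem~\ref{thm:main}, in the spirit of \cite[Section~6]{LFP}. One would show that the constant-parameter map is averaged, as in \cite{Condat}, estimate the errors, and apply the convergence theorem for inexact Krasnosel'ski\u{\i}--Mann iterations. That route still needs an estimate such as (\ref{eq:residual}). It also needs a separate proof of boundedness, because (\ref{eq:residual}) makes the errors summable only once the iterates are known to be bounded. Parts 2) and 3) above replace the averagedness property, the boundedness argument and the Krasnosel'ski\u{\i}--Mann theorem together.

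The summability hypothesis cannot be dropped. Take $d=1$, $f(u)=-u$, $g(u)=u$, $A=0$, $h=0$ and $\lambda=1$. Every point is a minimizer, and the iteration is $u_{n+1}=u_n-\alpha(\lambda_n-1)$. For $\lambda_n\geq1$ it converges if and only if $\sum_n|\lambda_n-\lambda|<\infty$.

\section{Conclusions}

The convergence theorem of \cite{LR} has been proved under its original hypotheses in one fixed norm. Boundedness of the iterates, vanishing of the increments and convergence of the whole sequence all come from the single inequality (\ref{eq:lyapunov}).

The argument concerns only the limit of the iterates. It does not address the question, raised in \cite{LR}, of how closely the intermediate iterates follow the Pareto frontier.

\end{document}
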